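# The Minimum Covering Sphere Problem in Fixed Dimension with Constant Storage

Claude

*Autonomous unpublished manuscript*

Let $m$ points of $E^n$, with $n$ fixed, be held in a read-only array with random access. It is shown that their minimum covering sphere can be found exactly by a deterministic decomposition algorithm which uses a constant number of words of storage, $O(\log m)$ bits in all, and performs $O(m\log m\,(\log\log m)^c)$ unit-cost operations in the worst case. The exponent $c$ and the implied constants depend on $n$; the exponent of $\log m$ does not. The same bounds are obtained for linear programs with $m$ constraints and a fixed number of variables.

## 1. Historical Sketch and Applications

Sylvester [18] asked in 1857 for the least circle containing a finite set. In location theory its center is the site whose farthest client is as near as possible. For $m$ points in $E^n$, Elzinga and Hearn [10] gave a decomposition algorithm which holds only $n+2$ points at a time. Their main theorem is that this algorithm is finite. They describe its time as roughly linear in $m$, but their proof bounds the number of subproblems only by $O(m^{n+1})$.

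Linear time in fixed dimension was later achieved deterministically by Megiddo [15], [16], and with randomization by Clarkson [7] and Welzl [19]. Chazelle and Matoušek [6] and Chan [4] derandomized Clarkson's method. These algorithms either rearrange the input or use storage which grows with $m$.

For read-only input, Chan and Chen [5] solve fixed-dimensional linear programs in expected linear time with $O(\log m)$ words, and deterministically in a bounded number of passes with $O(m^\delta)$ words. Asano, Mulzer, Rote and Wang [1] studied constant storage and asked for a subquadratic algorithm for the covering circle. De, Nandy and Roy obtained time $O(m^{1+\delta})$ with $O(\log m)$ words, for the circle [8] and for linear programs in two and three variables [9].

We obtain deterministic time $O(m\log m\,(\log\log m)^c)$ with $O(1)$ words in every fixed dimension (Theorem 4). Recursion on the dimension, in the manner of [16], costs a factor $\log m$ for each dimension when carried out in this storage (Theorem 3). Our aim is to remove all but one of these factors.

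Several ingredients are borrowed. Doubling the weights of violated constraints is due to Clarkson [7], and replacing his samples by nets is as in [4], [6]. Assadi, Karpov and Zhang [2] store past solutions in place of weights. Repeated halving of a buffer goes back to Munro and Paterson [17]; for geometric forms see [3], [6], [14]. Here the halving is applied to the *past solutions*, so that only a power of $\log\log m$ of them remain. Each is recorded in $o(\log m)$ bits and recomputed when needed, and the weights are never evaluated.

## 2. Primal Problem

Let $q$ be a strictly convex quadratic function on $E^n$, let $\ell_1,\dots,\ell_m$ be affine functions, and let $\Pi$ be a nonempty closed bounded box. The primal problem is

$$\min_{x\in\Pi}F(x),\qquad F(x)=q(x)+\max_i \ell_i(x). \tag{1}$$

It has a unique solution $x^*$. For given points $a_1,\dots,a_m$ take $q(x)=x^tx$ and $\ell_i(x)=a_i^ta_i-2a_i^tx$, and let $\Pi$ be the smallest box containing the points. The center of the minimum covering sphere lies in their convex hull, so it is $x^*$, and $F(x^*)$ is the squared radius. No general position is assumed.

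For a nonempty index set $J$, let $F_J=q+\max_{i\in J}\ell_i$ and let $x_J$ minimize $F_J$ over $\Pi$. The *solution of subproblem $J$* is

$$y_J=\bigl(x_J,\ \max_{i\in J}\ell_i(x_J)\bigr)\in E^{n+1}.$$

A point $y=(x,z)$ *violates* $i$ if $\ell_i(x)>z$. For spheres this means that $a_i$ is not covered. Since $F_J(x_J)\le F(x^*)$, a solution $y_J$ which violates no index has $x_J=x^*$.

LEMMA 1. *There is a set $K$ of at most $n+1$ indices such that any $y_J$ which violates some index violates an index of $K$.*

PROOF. The convex sets $\{x\in\Pi: q(x)+\ell_i(x)<F(x^*)\}$ have no common point. By Helly's theorem the same holds for a subfamily indexed by a set $K$ with $|K|\le n+1$. Thus $F_K$ has minimum $F(x^*)$, attained only at $x^*$. If $y_J=(x,z)$ violates no index of $K$, then $F_K(x)\le q(x)+z\le F(x^*)$. Hence $x=x^*$ and $z=\max_i\ell_i(x^*)$, and no index is violated. ∎

We now fix the model of computation. All constants may depend on $n$. Logarithms have base 2, $m\ge2$, and

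$$h=\max(2,\lceil\log\log m\rceil).$$

A number is *simple* if it results from $O(1)$ input numbers by $O(1)$ arithmetic operations, these bounds being uniform over the whole computation. A *word* holds an integer of $O(\log m)$ bits or a simple number. Reading an input number, the four arithmetic operations, comparison, and division with remainder of integer words each cost one unit.

A simple number can be recorded as $O(1)$ addresses and a formula of bounded length. Thus $O(1)$ words amount to $O(\log m)$ bits, and nothing can be hidden in the digits of a real number. Conversely, records of total length $O(\log m)$ bits can be packed into $O(1)$ words. A field at a known offset is read or written in $O(h)$ operations, the necessary powers of 2 being formed by repeated squaring.

## 3. Dual Space

Put $d=n+2$. For $y=(x,z)$ write $\hat y=(x,z,1)\in E^d$, and define $c_i\in E^d$ by $c_i^t\hat y=\ell_i(x)-z$. Then $y$ violates $i$ exactly when $c_i^t\hat y>0$. Constraints and solutions now play symmetric roles, and the following construction will be applied to both.

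Given $g_1,\dots,g_k\in E^d$, adjoin the $d$ unit vectors. For each $d-1$ linearly independent vectors among these $k+d$, take the vector of cofactors orthogonal to them, and also its negative. Call the resulting vectors *edges*. A *cell* is the set of all combinations, with strictly positive coefficients, of a linearly independent set of edges; the empty set gives $\{0\}$. The sum of these edges is the *test vector* of the cell. Cells may overlap, and each is determined by $O(1)$ of the $g_j$. A cell is *uniform* if each form $w\mapsto g_j^tw$ has constant sign ($+$, $0$ or $-$) on it.

LEMMA 2. *There are at most $(k+d)^{d^2}$ cells, and each $w\in E^d$ lies in a uniform cell. In particular, every sign pattern of $(g_1^tw,\dots,g_k^tw)$ occurs at a test vector.*

PROOF. There are at most $2\binom{k+d}{d-1}<(k+d)^{d-1}$ edges, and a cell uses at most $d$ of them. This gives the count.

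Consider the cone on which each of the $k+d$ forms is $\ge0$, $=0$ or $\le0$, according as it is positive, zero or negative at $w$. It lies in an orthant, so it is generated by its extreme rays, and each of these is spanned by an edge. By Carathéodory's theorem $w$ is a strictly positive combination of linearly independent edges of this cone. A form which vanishes at $w$ vanishes at all these edges. A form which is positive at $w$ is nonnegative at all of them and positive at one, hence positive on their cell. Negative forms are treated likewise. ∎

LEMMA 3. *There is a constant $k_0$ such that, for $k\ge k_0$, from any $2k$ points $y$ of $E^{n+1}$, not necessarily distinct, one can choose $k$ so that for all $c\in E^d$*

$$2\,\#\{y\text{ chosen}:c^t\hat y>0\}\le\#\{y:c^t\hat y>0\}+k^{2/3}. \tag{2}$$

PROOF. Pair the points and choose one from each pair at random. For fixed $c$, the left side of (2) minus the first term on the right is a sum of $k$ independent variables of mean zero with values in $[-1,1]$. By Hoeffding's inequality it exceeds $k^{2/3}$ with probability at most $\exp(-k^{1/3}/2)$. By Lemma 2 only $(2k+d)^{d^2}$ vectors $c$ need be considered, so for large $k$ some choice serves for all. ∎

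An index set $R$ is an *$\varepsilon$-net* for an index set $S$ if every $y$ which violates no index of $R$ violates at most $\varepsilon|S|$ indices of $S$. A superset of a net is again a net.

## 4. Decomposition Algorithm

The algorithm keeps a *store* of earlier solutions, each assigned to a level $0,1,2,\dots$. Its parameters are

$$T_0=2(n+1)\lceil\log m\rceil+1,\qquad L=\lfloor\log T_0\rfloor+1,\qquad k=\max\{k_0,(2(n+1)L)^3\},$$

$$Q=(2kL+d)^{d^2},\qquad \varepsilon=\frac1{8(n+1)Q}. \tag{3}$$

Thus $L=O(h)$, $k=O(h^3)$, and both $Q$ and $1/\varepsilon$ are $h^{O(1)}$. The steps are as follows.

1. Begin with an empty store.
2. Form the cells determined by the vectors $\hat y$ of the stored points. For each cell $\sigma$ let $S_\sigma=\{i:c_i\in\sigma\}$. Choose a nonempty $J$ which is an $\varepsilon$-net for every $S_\sigma$.
3. Solve subproblem $J$. If $y_J$ violates no index, stop.
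4. Store $y_J$ at level 0. While some level $j$ holds $2k$ points, choose $k$ of them as in Lemma 3, move these to level $j+1$, and discard the other $k$. Go to 2.

THEOREM 1. *The decomposition algorithm finds $x^*$ after at most $2(n+1)\log m+1$ subproblems, and the store never holds more than $2kL$ points.*

PROOF. Give a stored point at level $j$ the mass $2^j$. Halving preserves total mass, so after $T$ executions of step 4 the total is $T$. As long as $T\le T_0$, only the levels $0,\dots,L-1$ are used. The store then holds at most $2kL$ points, and there are at most $Q$ cells.

Let $e(i)$ be the total mass of the stored points which violate $i$, and put

$$W=\sum_{i=1}^m2^{e(i)}.$$

Initially $W=m$. By Lemma 1 each stored point violates an index of $K$, so after $T$ executions

$$\log W\ge\max_{i\in K}e(i)\ge\frac T{n+1}. \tag{4}$$

Storing $y_J$ doubles the terms of $W$ whose indices $y_J$ violates. If $\sigma$ is a uniform cell, $e(i)$ is constant on $S_\sigma$. By the net property, the violated indices of $S_\sigma$ therefore contribute at most $\varepsilon W$. These sets $S_\sigma$ cover all indices, by Lemma 2. Hence $\log W$ grows by at most $\log(1+\varepsilon Q)\le 1/(4(n+1))$.

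By (2), a halving at level $j$ raises each $e(i)$, and hence $\log W$, by at most $2^jk^{2/3}$. It moves mass $2k\cdot2^j$ above level $j$, and mass never moves down. So there are at most $T/(2k\cdot 2^j)$ halvings at that level. All halvings together add at most $LT/(2k^{1/3})\le T/(4(n+1))$ to $\log W$. Consequently

$$\log W\le\log m+\frac T{2(n+1)}. \tag{5}$$

From (4) and (5), $T\le2(n+1)\log m<T_0$. Thus the value $T_0$ is never reached, and the algorithm stops in step 3 within the stated number of subproblems. ∎

## 5. Computational Aspects

Three things remain to be done in $O(1)$ words: finding the nets, solving the subproblems, and holding the store. We take them in this order.

A *list of length $M$* is a function $\lambda$ on the positions $0,1,2,\dots$ whose values are indices or blanks, and which is blank from position $M$ on. Indices may repeat. Lists will be evaluated on demand and never written out. Let $N$ be the number of nonblank positions, and $N(w)$ the number of those positions $u$ with $c_{\lambda(u)}^tw>0$.

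The next lemma shortens a list, however sparsely its entries are scattered. It uses hashing modulo a prime, as in [11], and the limited independence of the values of a random polynomial [13].

LEMMA 4. *There is an integer constant $C$ with the following property. Let $r\ge\max(C,h)$ be an integer, and let $\lambda$ have length $M\le m$ and $N\ge r^C$. With $O(1)$ words, and $O(r^CM)$ operations and evaluations of $\lambda$, one can find a map $\pi$ from positions to positions or blanks such that $\lambda'=\lambda\circ\pi$ has length $M'\le M/r$, has $0<N'\le N/r$, and satisfies*

$$\left|\frac{N'(w)}{N'}-\frac{N(w)}N\right|\le\frac1r\qquad(w\in E^d). \tag{6}$$

*The map is specified by $O(1)$ integers of $O(\log r+h)$ bits and is evaluated in $O(1)$ operations.*

PROOF. Put

$$b=r^{12},\qquad\Lambda=(b^2r^2\lceil\log m\rceil)^2,\qquad\Gamma=(b^2r^4)^2 .$$

Then $\log\Lambda=O(\log r+h)=O(r)$. If $C$ is large, Chebyshev's estimates give at least $\sqrt\Lambda$ primes in $[2,\Lambda]$ and at least $\sqrt\Gamma$ in $(\Gamma,2\Gamma]$.

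Divide the nonblank positions, in order, into $G=\lfloor N/b\rfloor$ *full groups* of $b$ and at most one smaller group. The *span* of a group is the interval from its first to its last position; spans are disjoint. A *pair* means two positions in the same full group. There are fewer than $Gb^2$ pairs.

*First modulus.* We find $P\le\min(M,\Lambda^3)$ such that at most $G/r^2$ pairs are congruent modulo $P$. If $M\le\Lambda^3$, take $P=M$. Otherwise we take $P=\Lambda^2p$ for a prime $p\le\Lambda$. A pair is congruent modulo $\Lambda^2p$ for at most $\log m$ primes. The average over $p$ of the number of congruent pairs is therefore at most $Gb^2(\log m)/\sqrt\Lambda\le G/r^2$.

Bisect $[2,\Lambda]$ repeatedly, each time keeping a half which contains a prime and whose average is at most $G/r^2$. To compute an average, count the primes of the interval by trial division, in $O(\Lambda^2)=O(M)$ operations, and run through the pairs by scanning the spans. A pair whose difference is below $\Lambda^2$ contributes nothing. For any other pair we test all primes of the interval in $O(\Lambda^2)$ operations, which is at most a constant times the length of its span. Each of the $O(\log\Lambda)$ bisections thus costs $O(b^2M)$. In both cases $P\ge\min(M,\Lambda^2)\ge2\Gamma$ if $C$ is large.

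*Second modulus.* For a prime $p'\in(\Gamma,2\Gamma]$, give position $u$ the *label* $(u\bmod P)\bmod p'$. Two distinct residues modulo $P$ are congruent modulo at most $3\log\Lambda\le r^2$ primes. So for some $p'$ at most $Gb^2r^2/\sqrt\Gamma=G/r^2$ further pairs share a label. For that $p'$, all but at most $2G/r^2$ full groups have distinct labels.

*The map.* Let $s=\lfloor p'/(4r)\rfloor$ and $\theta=s/p'$, so that $1/(5r)\le\theta\le1/(4r)$. Let $\varphi$ be a polynomial modulo $p'$ of degree less than $4d^2$, with values in $\{0,\dots,p'-1\}$. Write a position as $v=(\alpha\lceil P/p'\rceil+\beta)s+j$, where $0\le\beta<\lceil P/p'\rceil$ and $0\le j<s$. Define

$$\pi(v)=\alpha P+\beta p'+\varphi(j),$$

except that $\pi(v)$ is blank when $\beta p'+\varphi(j)\ge P$. The new list has length

$$M'=\lceil M/P\rceil\lceil P/p'\rceil s\le4\theta M\le M/r .$$

An old position $u$ occurs in it once for each $j<s$ such that $\varphi(j)$ is the label of $u$.

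For a subset $U$ of a group, let $X(U)$ be the total number of occurrences of its positions. The *error* of the group is the maximum of $\bigl|X(U)-\theta|U|\bigr|$, where $U$ is the whole group or one of its subsets $\{u:c_{\lambda(u)}^tw>0\}$. By Lemma 2 there are $O(b^{d^2})$ such subsets.

Take the prime $p'$ found above and choose $\varphi$ uniformly at random. Any $4d^2$ of the values $\varphi(j)$ are independent and uniform. In a full group with distinct labels, the first $4d^2$ moments of $X(U)$ are therefore those of a binomial variable of mean $\theta|U|\le b$. Its central moment of order $4d^2$ is $O(b^{2d^2})$. Bounding the maximum of the $4d^2$th powers by their sum, we see that the expected error is

$$O\bigl((b^{d^2}b^{2d^2})^{1/(4d^2)}\bigr)=O(b^{3/4}).$$

In any other group the error is at most $X(\text{group})+\theta b$, whose expectation is at most $2\theta b$. The expected total error is thus at most

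$$O(Gb^{3/4})+2\theta b\,(2G/r^2+1)=O(\theta N/r^2).$$

For large $C$, some choice of $(p',\varphi)$ consequently has total error at most $\theta N/(4r)$.

There are $r^{O(1)}$ choices of $(p',\varphi)$, and we try them until this inequality holds. To compute the error of a group, run through its test vectors. Each is formed from $O(1)$ members, located by scanning the span, and a further scan gives $X(U)$ and $|U|$. Errors are accumulated as integer multiples of $1/p'$. The work is $r^{O(1)}M$, with an exponent independent of $C$, and $O(1)$ words suffice.

For the accepted choice, $|N'-\theta N|$ and $|N'(w)-\theta N(w)|$ are at most $\theta N/(4r)$. Hence $\theta N/2\le N'\le N/r$. The left side of (6) is at most the sum of these two errors divided by $N'$, which is at most $1/r$. ∎

THEOREM 2. *Let $S$ be a nonempty index set with a membership test of $O(1)$ operations, and let $0<\varepsilon<1$ with $1/\varepsilon=h^{O(1)}$. In $m\,h^{O(1)}$ operations and $O(1)$ words one can find a list of length at most $m$, evaluated in $h^{O(1)}$ operations, whose $h^{O(1)}$ nonblank entries form a nonempty $\varepsilon$-net for $S$ contained in $S$. If $\varepsilon$ is constant, an $\varepsilon$-net of $O(1)$ members of $S$ can be found within the same bounds.*

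PROOF. Start from the list $1,\dots,m$ with the nonmembers of $S$ blanked. Let $\tau\ge\max(C,h)$ be an integer to be fixed. While $N\ge\tau^C$, apply Lemma 4 with

$$r=\max\{\tau,\lfloor\min(\rho,N)^{1/C}\rfloor\},$$

where $\rho$ is the product of the earlier values of $r$. The current length is at most $m/\rho$. Hence $\rho\le m$, and each application takes $O(\tau^Cm)$ operations and evaluations.

Since $r\ge\min(\rho,N)^{1/(2C)}$, each application after the first multiplies $\log\rho$ by at least $1+1/(2C)$ or multiplies $\log N$ by at most $1-1/(2C)$. Both quantities are monotone and, between applications, lie in $[1,\log m]$. So there are at most $C_1h$ applications, with $C_1$ independent of $\tau$. Take $\tau=\lceil\max(C,h,C_1h/\varepsilon)\rceil$. By (6), for every $w$ the final fraction $N(w)/N$ is within $\varepsilon$ of the initial one. The fewer than $\tau^C$ remaining entries therefore form an $\varepsilon$-net.

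The maps, with the lengths of their fields, occupy $\sum O(\log r+h)=O(\log m+h^2)=O(\log m)$ bits. A list is evaluated by applying them from last to first, an intermediate position $\ge m$ being blank. This takes $h^{O(1)}$ operations.

For the last assertion we use the theorem of Haussler and Welzl [12]: any finite multiset in $E^d$ has a subset, of size bounded in terms of $d$ and $\eta>0$, which meets every open halfspace containing more than a fraction $\eta$ of the multiset. Construct the list with $\varepsilon/2$ in place of $\varepsilon$, and take $\eta=\varepsilon/2$. Try every set of entries of the stated size, checking it against the halfspaces $\{c:c^tw>0\}$ for all test vectors $w$ of the entries' vectors $c_i$. This needs $h^{O(1)}$ scans, and a set which passes is an $\varepsilon$-net for $S$. ∎

The subproblems will be solved by shrinking a region known to contain the optimum. Its description must stay simple through $\log m$ iterations. The following constructive form of Carathéodory's theorem ensures this.

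LEMMA 5. *Let $\Omega\subset E^{n+1}$ be a polytope given by $O(m)$ simple inequalities, each available in $O(1)$ operations, and let $y\in\Omega$ be simple. In $O(m)$ operations and $O(1)$ words one can find at most $n+2$ vertices of $\Omega$ whose convex hull contains $y$, each specified by $n+1$ tight inequalities.*

PROOF. One scan selects a maximal linearly independent set among the normals of the inequalities tight at $y$. Call its size the rank of $y$. If the rank is below $n+1$, move orthogonally to these normals until another inequality blocks the motion. This takes one more scan and raises the rank. After at most $n+1$ moves we reach a vertex $v$ at which every inequality tight at $y$ is still tight.

If $v\ne y$, prolong the segment from $v$ through $y$ to its last point $y'$ in $\Omega$. Then $y$ lies between $v$ and $y'$, and $y'$ has higher rank than $y$. Repeat with $y'$ in place of $y$. ∎

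For the sake of an induction we allow a slightly wider class of problems than (1).

THEOREM 3. *Let $q$ be a convex polynomial of degree at most 2, and let $\Pi\subset E^n$ be a nonempty polytope of dimension at most $\nu\le n$, both given by $O(1)$ simple numbers. Let $I\subset\{1,\dots,m\}$ be nonempty. Suppose that membership in $I$, and the simple coefficients of each $\ell_i$, are available in $O(1)$ operations. Then a simple minimizer of $F=q+\max_{i\in I}\ell_i$ over $\Pi$ can be found in $m(\log m)^\nu h^{O(1)}$ operations with $O(1)$ words.*

PROOF. The case $\nu=0$ is trivial. Let $\nu\ge1$ and fix $i_0\in I$. Let $Z$ be the largest value of any $\ell_i$, $i\in I$, at a vertex of $\Pi$, and put

$$\Omega_0=\{(x,z):x\in\Pi,\ \ell_{i_0}(x)\le z\le Z\}.$$

A *node* is a vertex of a polytope obtained from $\Omega_0$ by imposing $z\ge\ell_i(x)$ for some of the $i\in I$. Nodes are simple, with a bound fixed in advance.

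We maintain a set $A$ of $O(1)$ nodes. Let $\Delta$ consist of the points lying in or vertically above its convex hull. The invariant is that $\Delta$ contains $(x,\max_{i\in I}\ell_i(x))$ for some minimizer $x$. Initially $A$ is the vertex set of $\Omega_0$. Let $Y$ be the set of $i\in I$ violated by a point of $A$, or equivalently by a point of $\Delta$. If $Y$ is empty, we finish by minimizing $q(x)+z$ over the convex hull of $A$. This is a convex quadratic program of bounded size and takes $O(1)$ operations.

Otherwise Theorem 2 gives a $1/(2n+2)$-net $R\subset Y$ for $Y$ of bounded size. The points of $\Delta$ which violate no index of $R$ include the point named in the invariant. They form the epigraph of a piecewise linear convex function $\gamma$ on the projection $\Pi'\subset\Pi$ of $\Delta$. If $\dim\Pi'<\nu$, we finish by induction. If not, triangulate $\Pi'$ into $O(1)$ simplices on each of which $\gamma$ is affine.

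By induction, minimize $F$ on every facet of every simplex, and let $u$ be the best point found. Let $I_u$ be the set of $i\in I$ for which $\ell_i(u)$ is largest. The derivative of $F$ at $u$ in the direction $x-u$ is

$$D(x)=\nabla q(u)^t(x-u)+\max_{i\in I_u}\bigl(\ell_i(x)-\ell_i(u)\bigr).$$

This function has the form allowed in the theorem, so we can minimize it on every facet of $\Pi'$. If all these minima are nonnegative, no feasible direction at $u$ descends. Then $u$ minimizes $F$ over $\Pi'$, hence over $\Pi$, and we finish.

Otherwise we have $x\in\Pi'$ with $D(x)<0$. The convex set $\{x'\in\Pi':F(x')<F(u)\}$ meets no facet of any simplex, so it lies in the relative interior of a single simplex $\Sigma$. We recognize $\Sigma$ as the simplex containing $u+\delta(x-u)$ for all small $\delta>0$. It contains every minimizer in $\Pi'$.

The points $(v,\gamma(v))$, for the at most $n+1$ vertices $v$ of $\Sigma$, lie in $\Delta\cap\Omega_0$ and violate no index of $R$. The set $Y'$ of indices in $I$ which they violate therefore has $Y'\subset Y$ and $|Y'|\le|Y|/2$. Apply Lemma 5 to each of these points in

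$$\Omega=\{(x,z)\in\Omega_0:z\ge\ell_i(x)\text{ for all }i\in I\setminus Y'\}.$$

Let the resulting nodes, at most $(n+1)(n+2)$ in number, be the new $A$, and recompute them from their tight inequalities. The new $\Delta$ contains the epigraph of $\gamma$ over $\Sigma$, so the invariant holds. The new $Y$ is contained in $Y'$. Nothing else from the iteration is retained.

There are $O(\log m)$ iterations. Each costs $m\,h^{O(1)}$ operations and $O(1)$ calls in dimension $\nu-1$. The recursion has bounded depth, so the storage is $O(1)$ words and all numbers remain simple. ∎

The store of §4 may hold on the order of $h^4$ solutions, which is too many to keep by the addresses of their defining points. We shall keep only the approximate locations of the subproblems' constraints.

THEOREM 4. *For each fixed $n$ there is a constant $c$ such that, in the model of §2, problem (1) can be solved exactly and deterministically with $O(1)$ words of storage in*

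$$O\bigl(m\log m\,(\log\log m)^c\bigr)$$

*operations. In particular this holds for the minimum covering sphere of $m$ points in $E^n$.*

PROOF. Let $B=2^{\lceil\sqrt{\log m}\rceil}$. Divide the indices into at most $B$ consecutive *blocks* of length $\lceil m/B\rceil$, the last possibly shorter. We run the algorithm of §4 so that each $J$ is a union of $h^{O(1)}$ blocks, and we record $y_J$ by the numbers of those blocks. By Theorem 1 the store then occupies

$$2kL\cdot h^{O(1)}\sqrt{\log m}=O(\log m)$$

bits.

To *recall* $y_J$, apply Theorem 3 to the concatenation of its blocks, and scan them once more for the last coordinate. A constraint of this concatenation is read in $h^{O(1)}$ operations. Strict convexity ensures that the minimizer returned is $x_J$. A recall consults no other stored solution. It produces a simple point, uses $O(1)$ words, and costs

$$(m/B)(\log m)^{O(1)} \tag{7}$$

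operations.

In step 2 we treat the cells one at a time. For each cell $\sigma$, recall the $O(1)$ stored points which determine it. Membership in $S_\sigma$ is then a test of $O(1)$ operations. If $S_\sigma$ is nonempty, apply Theorem 2 with the $\varepsilon$ of (3), scan the resulting list, and add to $J$ every block which contains an entry. Then release the words used for this cell. The final $J$ is nonempty, consists of $Q\,h^{O(1)}=h^{O(1)}$ blocks, and is an $\varepsilon$-net for every $S_\sigma$. Apart from recalls, the cost is $m\,h^{O(1)}$.

Step 3 is one recall and one scan.

In step 4 there are at most $L$ halvings. For each we try the at most $4^k$ choices and check (2) at every test vector, which suffices by Lemma 2. One check takes $O(k)$ recalls, and only $O(1)$ recalled points are held at once.

An iteration therefore makes $2^{O(h^3)}$ recalls. Since $2^{O(h^3)}(\log m)^{O(1)}=O(B)$, their total cost is $O(m)$ by (7). So an iteration costs $m\,h^{O(1)}$ operations, and by Theorem 1 there are $O(\log m)$ iterations. ∎

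If the coordinates are integers of $O(\log m)$ bits, every simple number is a ratio of such integers. Theorem 4 then holds on an ordinary word machine, with no real arithmetic.

## 6. Example

As an example of (1) other than the sphere, consider the linear program

$$\min f^tx\qquad\text{s.t. } a_i^tx\le b_i,\quad i=1,\dots,m. \tag{8}$$

We use the familiar devices of exact penalty and regularization. For a large number $\omega$ take

$$q(x)=f^tx+\frac{x^tx}\omega,\qquad\ell_0=0,\qquad\ell_i(x)=\omega(a_i^tx-b_i),\qquad\Pi=[-\omega,\omega]^n .$$

Run the algorithm with $\omega$ as a symbol. Each simple number is a rational function of $\omega$ of bounded degree, and its sign for large $\omega$ is read from the leading coefficients. The finite symbolic run agrees with the numerical run for all large $\omega$. Within the bounds of Theorem 4 it returns the minimizer as a rational function $x(\omega)$.

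Suppose that (8) has an optimal solution, and let $\bar x$ be the one of least norm. The Kuhn–Tucker conditions for (8), and for the least-norm problem, give

$$f+\sum u_ia_i=0,\qquad 2\bar x+\eta f+\sum v_ia_i=0 .$$

Here $\eta,u_i,v_i\ge0$, and $u_i=v_i=0$ unless constraint $i$ is tight at $\bar x$. For large $\omega$ the numbers $\mu_i=(1-\eta/\omega)u_i+v_i/\omega$ are nonnegative, have sum at most $\omega$, and satisfy $\nabla q(\bar x)+\sum\mu_ia_i=0$. Thus $0$ is a subgradient of $F$ at $\bar x$, and $x(\omega)$ is the constant $\bar x$.

A first run with $f=0$ now decides feasibility, since (8) is feasible exactly when the output is a constant point satisfying the constraints. If it is feasible, run again with the given $f$. When (8) is unbounded, the minimum of $F$ tends to $-\infty$ as $\omega$ grows. Since $F(x)\ge f^tx$, the output cannot then be constant. This proves

THEOREM 5. *For fixed $n$, a linear program in $n$ variables with $m$ read-only constraints can be solved, or found to be infeasible or unbounded, deterministically within the time and storage bounds of Theorem 4.*

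## 7. Conclusions

In every fixed dimension, storage of a constant number of words is compatible with a deterministic worst-case time within a factor $(\log m)^{1+o(1)}$ of linear. The result is asymptotic. The constants and the exponent $c$ grow quickly with $n$, and the procedure is not proposed as a practical substitute for that of [10]. It also depends on random access to the input. We have proved no superlinear lower bound, and we leave open whether the factor $(\log\log m)^c$, or the remaining factor $\log m$, can be removed.
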